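# Widely Orthant Dependent Vectors as Conditioned Negatively Orthant Dependent Vectors, with an Application to Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a widely orthant dependent vector of length $n$ with dominating coefficient $g$ is a negatively orthant dependent (NOD) vector with the same marginals, conditioned on an event of probability $1/(40ng)$. Hence every upper bound on a probability that holds for all NOD vectors with given marginals holds under wide orthant dependence with the extra factor $40ng$. The analogous statement holds for increasing events under the upper orthant conditions alone, and there the factor $n$ is optimal up to $O(\log^2 n)$. In the two-sided case a factor of order $\sqrt n/\log^4 n$ is unavoidable. We also construct an extended negatively dependent sequence whose law is singular to that of every NOD sequence. As an application, we transfer error bounds for arbitrary regression estimators. We also give a detection problem, with bounded centered errors of unknown law, that has a consistent test under NOD errors and none under extended negatively dependent errors.

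## 1. Introduction

Let $X=(X_1,\dots,X_n)$ be a random vector whose upper and lower orthant probabilities are at most $g$ times those of independent variables with the same marginals. Shen [1] proved that, for bounded centered coordinates, the sum $\sum X_i$ obeys Bernstein's inequality with the bound multiplied by $g$. That proof relies on the exponential of a sum being a product. We ask whether every inequality for the negatively dependent case $g=1$ survives in this way, whatever the statistic and however the inequality was proved. It does, at an additional cost of order $n$, and some power of $n$ has to be paid.

### 1.1. Brief Review

A standard setting for this question is the fixed design model
$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad i=1,\dots,n, \tag{1}$$
with known points $x_{ni}$, an unknown function $f$, and random errors $\varepsilon_{ni}$. Weighted linear estimators of $f$ were treated by Georgiev [2] for independent errors, by Liang and Jing [3] for negatively associated errors, by Yang et al. [4] for negatively orthant dependent errors, and by Shen [1] for widely dependent errors.

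The limit theory has developed in the same order. Negative orthant dependence goes back to Ebrahimi and Ghosh [5]. Liu [6] allowed a constant factor in its definition, and Wang et al. [7] let the factor grow with $n$. Results were then extended one at a time. Chen et al. [8] obtained the strong law for a constant factor. Wang et al. [9] and Chen et al. [10] proved inequalities and convergence theorems for a growing factor. He [11], Chen et al. [12], and Zhu et al. [13] studied regression estimators. We know of no general principle that performs these extensions. Nor do we know an earlier example of an almost sure theorem that is lost when a constant factor is allowed.

This paper supplies both. Theorem 4 represents every widely orthant dependent vector as a conditioned NOD vector, with no assumption on the marginals. Theorem 5 is the one-sided version, for increasing events, and Theorem 9 shows that its loss is sharp up to a squared logarithm. For the two-sided version we prove that the exponent of $n$ in the optimal loss lies between $1/2$ and $1$; we do not determine it. Theorems 11 and 13 show that any constant factor larger than one already changes which strong limit theorems hold and which testing problems can be solved.

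The representation uses the stratified sample of McKay et al. [14]. Its negative dependence is known; see Joag-Dev and Proschan [15] and Gnewuch and Hebbinghaus [16]. Root and Kon [17] used the fact that a strictly negatively dependent law on a finite cube stays so under small perturbations. Our argument needs a quantitative margin that is uniform over all orthants. The reduction to uniform marginals is the distributional transform [18], whose compatibility with negative dependence is studied by Lin et al. [19]. The counterexamples use the probabilistic method, with standard truncation and Chernoff–Hoeffding bounds [20].

### 1.2. Concepts of Wide Dependence

Inequalities between vectors are understood coordinatewise.

**Definition 1** (see [5–7]). Let $g\ge1$. A vector $X$ is *widely upper orthant dependent* (WUOD) with coefficient $g$ if
$$P(X>x)\le g\prod_{i=1}^nP(X_i>x_i),\qquad x\in\mathbb R^n. \tag{2}$$
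It is *widely lower orthant dependent* (WLOD) with coefficient $g$ if
$$P(X\le x)\le g\prod_{i=1}^nP(X_i\le x_i),\qquad x\in\mathbb R^n. \tag{3}$$
It is *widely orthant dependent* (WOD) with coefficient $g$ if both hold. For $g=1$ we write NUOD, NLOD, and NOD. The term *widely dependent* (WD) covers WUOD, WLOD, and WOD.

A sequence is *extended negatively dependent* (END) with constant $K$ if all its initial segments are WOD with coefficient $K$. It is NOD if one can take $K=1$.

**Proposition 2.** *Let $X$ be WUOD (WLOD) with coefficient $g$.*

(i) *The vector $-X$ is WLOD (WUOD) with coefficient $g$. For nonnegative nondecreasing (nonincreasing) functions $h_i$,*
$$E\prod_{i=1}^n h_i(X_i)\le g\prod_{i=1}^n Eh_i(X_i). \tag{4}$$

(ii) *Let $V_1,\dots,V_n$ be independent of each other and of $X$, and let $\phi_i(x,v)$ be Borel functions, nondecreasing in $x$. Then $(\phi_i(X_i,V_i))_{i\le n}$ is WUOD (WLOD) with coefficient $g$.*

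Part (i) is from [7]. Part (ii) follows from (4) with $h_i(x)=P(\phi_i(x,V_i)>t_i)$, or with one minus this function. Taking some $h_i\equiv1$ shows that subvectors inherit the coefficient.

Section 2 proves the representation and the transference inequality. Section 3 contains the lower bounds, and Section 4 treats model (1).

Throughout, $n\ge2$, and $C$ is an absolute constant that may change from line to line. We write $I(A)$ for the indicator of $A$, and $x^\pm$ for the positive and negative parts of $x$. A *bit* is a $\{0,1\}$-valued random variable, and it is *fair* if its mean is $1/2$.

## 2. Transference Inequality for WD Random Variables

Let $\sigma$ be a uniform permutation of $\{1,\dots,n\}$, and let $V_1,\dots,V_n$ be uniform on $(0,1)$, all independent. Put
$$L_i=\frac{\sigma(i)-1+V_i}{n}.$$
Each cell $((t-1)/n,t/n)$ contains exactly one coordinate of $L$. The vector $L$ is exchangeable, has uniform marginals, and has the same law as $1-L$.

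For $0<u_1\le\dots\le u_n\le1$, write
$$a_j=1-u_j,\qquad \Pi=\prod_{j=1}^nu_j,\qquad B=\sum_{j=2}^n\frac{a_j}{u_j},\qquad b=\min\{1,B\}. \tag{5}$$
The smallest threshold is left out of $B$. Note that
$$u_1=\Pi\prod_{j=2}^n\Big(1+\frac{a_j}{u_j}\Big)\le \Pi e^B. \tag{6}$$

**Lemma 3.** *If $a_1\ge1/(2n)$, then*
$$P(L\le u)\le\Pi e^{-B/(4n)}\le\Pi\Big(1-\frac b{5n}\Big). \tag{7}$$

*Proof.* The second inequality holds because $e^{-x}\le1-4x/5$ on $[0,1/8]$. For the first, we may assume $P(L\le u)>0$. Fix $j\ge2$, put $i=j-1$, and let $J=\{L_l\le u_l\text{ for all }l\le i\}$. It suffices to show that
$$P(L_j>u_j\mid J)\ge a_j\Big(1+\frac1{4n}\Big). \tag{8}$$
Indeed, (8) gives $P(L_j\le u_j\mid J)\le u_j\exp\{-a_j/(4nu_j)\}$, and we multiply over $j$.

Let $c=\lceil nu_j\rceil$, $d=n-c$, and $\beta=c-nu_j\in[0,1)$, so that $na_j=d+\beta$. Since $P(L\le u)>0$, we have $c\ge j\ge2$. Given $J$, the probability of a permutation $\sigma$ is proportional to $\prod_{l\le i}w_l(\sigma(l))$, where
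$$w_l(t)=P(t-1+V_l\le nu_l)$$
is nonincreasing in $t$.

*Case 1: $d\ge1$.* Call a cell occupied if it contains one of $L_1,\dots,L_i$. On $J$, the $i$ occupied cells are among the first $c$. Let $q$ be the conditional probability, given $J$, that cell $c$ is occupied.

Fix $t<c$. If $c$ is occupied and $t$ is not, interchanging the values $c$ and $t$ does not decrease the weight of $\sigma$. Thus each of the first $c$ cells is occupied with conditional probability at least $q$, and so $q\le i/c$. Given $L_1,\dots,L_i$, the point $L_j$ is uniform on the unoccupied cells. Therefore
$$P(L_j>u_j\mid J)=\frac{d+\beta(1-q)}{n-i}\ge\frac{na_j-i\beta/c}{n-i}. \tag{9}$$
We have $d+\beta\ge\beta(d+1)$. Also $n=c+d\le\frac34c(d+1)$, because $c\ge2$ and $d\ge1$. Hence $\beta/c\le\frac34a_j$. The right side of (9) is then at least $a_j(n-3i/4)/(n-i)$, which gives (8).

*Case 2: $d=0$.* Put $r=P(\sigma(j)=n\mid J)$, so that $P(L_j>u_j\mid J)=na_jr$. By symmetry, $P(\sigma(l)=n\mid J)=r$ for $l>i$. For $l\le i$,
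$$P(\sigma(l)=n\mid J)=w_l(n)\,r.$$
This is clear if $w_l(n)=0$. Otherwise $w_l(t)=1$ for all $t<n$, and the identity follows by interchanging $\sigma(l)$ and $\sigma(j)$.

Now $w_l(n)\le1$ for all $l$, and $w_1(n)=(1-na_1)^+\le1/2$. Summing over $l$ gives $1\le(n-1/2)r$, which implies (8). □

**Theorem 4.** *Let $X$ be WOD with coefficient $g$. On an extension of the probability space there exist an event $A$, independent of $X$, and an NOD vector $\xi$ with the same one-dimensional marginals as $X$, such that*
$$P(A)=\frac1{40ng},\qquad \xi=X\ \text{ a.s. on }A. \tag{10}$$

*Proof.* Let $F_i$ be the distribution function of $X_i$ and $F_i^{-1}$ its quantile function. With new independent uniform variables $V_i'$, set
$$U_i=(1-V_i')F_i(X_i-)+V_i'F_i(X_i). \tag{11}$$
Then $U_i$ is uniform and $X_i=F_i^{-1}(U_i)$ a.s. [18]. By Proposition 2, $U$ is WOD with coefficient $g$.

Put $\delta=1/(40ng)$. Take $A$, $L$, and $(X,U)$ mutually independent, with $P(A)=\delta$. Let $W=U$ on $A$ and $W=L$ on $A^c$. Then $W$ has uniform marginals. If $W$ is NOD, the vector $\xi_i=F_i^{-1}(W_i)$ has all the required properties.

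Since $1-U$ and $1-L$ satisfy the same hypotheses as $U$ and $L$, it is enough to prove $P(W\le u)\le\Pi$ for $u\in(0,1]^n$. After relabeling, we may use the notation (5).

Suppose first that $a_1\ge1/(2n)$. By (3) and (6),
$$P(U\le u)\le\min\{g\Pi,u_1\}\le\Pi\min\{g,e^B\}\le\Pi(1+2gb).$$
Together with Lemma 3, this gives
$$P(W\le u)\le\Pi\Big(1+2g\delta b-\frac{(1-\delta)b}{5n}\Big)\le\Pi. \tag{12}$$

Suppose next that $a_1<1/(2n)$. Let $s_m$ be the $m$th elementary symmetric polynomial in $a_1,\dots,a_n$. Then $s_1\le1/2$ and $s_3\le s_1s_2/3$. The events $\{L_j>u_j\}$ are disjoint, since each forces $\sigma(j)=n$. Hence $P(L\le u)=1-s_1$. Bonferroni's inequalities and the *upper* orthant condition for pairs give
$$P(U\le u)\le1-s_1+gs_2,\qquad \Pi\ge1-s_1+s_2-s_3\ge1-s_1+\frac{s_2}2. \tag{13}$$
Thus $P(W\le u)\le1-s_1+\delta gs_2\le\Pi$. □

The last step used both (2) and (3). If only one of them is available, we can avoid that step by shifting the coordinates slightly in one direction.

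**Theorem 5.** *Let $X$ be WUOD with coefficient $g$. On an extension of the probability space there exist an event $A$, independent of $X$, and an NUOD vector $\xi$ with the same one-dimensional marginals as $X$, such that*
$$P(A)=\frac1{40ng},\qquad \xi\ge X\ \text{ a.s. on }A. \tag{14}$$

*Proof.* Changing signs, we assume that $X$ is WLOD and look for an NLOD vector with $\xi\le X$ on $A$. Take $U,L,A,\delta$ as in the previous proof, so that $U$ is WLOD with coefficient $g$. Put $\kappa=1-1/(2n)$ and
$$h(t)=\min\{1,t/\kappa\},\qquad G(t)=\frac{t-\delta h(t)}{1-\delta}.$$
The function $G$ is an increasing homeomorphism of $[0,1]$. Since $t\le h(t)\le2t$,
$$(1-1/n)\,t\le G(t)\le t. \tag{15}$$
Define $W_i=\kappa U_i$ on $A$ and $W_i=G^{-1}(L_i)$ on $A^c$. Then $P(W_i\le t)=\delta h(t)+(1-\delta)G(t)=t$, and $W\le U$ on $A$. We again take $\xi_i=F_i^{-1}(W_i)$, and it remains to show $P(W\le u)\le\Pi$ in the notation (5).

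Suppose that $u_2\le\kappa$. Then $1/\kappa\le1/u_2\le e^B$. Since $\kappa^{-n}\le2$, (3) and (6) give
$$P(\kappa U\le u)\le\min\{2g\Pi,\,u_1/\kappa\}\le\Pi\min\{2g,e^{2B}\}\le\Pi(1+7gb).$$
By (15), $P(W\le u\mid A^c)\le P(L\le u)$. Lemma 3 applies and yields
$$P(W\le u)\le\Pi\Big(1+\frac{7b}{40n}-\frac{(1-\delta)b}{5n}\Big)\le\Pi, \tag{16}$$
because $\delta\le1/80$.

Suppose now that $u_2>\kappa$. For $j\ge2$,
$$\{W_j>u_j\}=A^c\cap\{L_j>G(u_j)\},\qquad 1-G(u_j)=\frac{a_j}{1-\delta}<\frac1n.$$
These events are therefore disjoint, with probabilities $a_j$. Given any one of them of positive probability, $L_1$ is uniform on $(0,1-1/n)$. By (15), the conditional probability of $\{W_1\le u_1\}$ is then at least $u_1$. Consequently
$$P(W\le u)\le u_1\Big(1-\sum_{j=2}^na_j\Big)\le\Pi.\qquad\square$$

**Corollary 6** (transference inequality). *Let $X$ be WOD with coefficient $g$. There is an NOD vector $\xi$ with the same marginals such that, for every Borel function $\Phi\ge0$,*
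$$E\Phi(X)\le40\,n\,g\;E\Phi(\xi). \tag{17}$$
*If $X$ is only WUOD, the same holds with an NUOD vector $\xi$ for every nondecreasing Borel function $\Phi\ge0$.*

*Proof.* We have $E\Phi(\xi)\ge E[\Phi(\xi)I(A)]\ge P(A)E\Phi(X)$. □

**Remark 7.** Theorem 4 has an immediate converse. If $\xi$ is NOD and conditioning on an event $A$ preserves its marginals, then the conditional law is WOD with coefficient $1/P(A)$. Thus, up to a factor $40n$, the least dominating coefficient is the reciprocal of the largest probability of such a conditioning.

For exponentials of sums, (4) gives the better factor $g$. The advantage of (17) is that $\Phi$ is arbitrary.

## 3. Lower Bounds for the Transference Inequality

We now show that a power of $n$ is needed in (17), even for fair bits. The idea is to build a polynomial with nonnegative coefficients that almost dominates an affine function of the same mean on the whole cube. The polynomial exceeds that affine function by a definite amount whenever a certain small pattern occurs. An NUOD law cannot raise the mean of the polynomial, so it must make the pattern rare. A WD law need not.

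Define
$$\psi(q)=E\Big(\tfrac23\,\mathrm{Bin}(3,q)\Big)^{3/2}.$$
This function is continuous and increasing, and
$$\psi(1/2)=\Big(\frac23\Big)^{3/2}\frac{3+6\sqrt2+3\sqrt3}{8}<1.14<\sqrt{4/3}.$$
Fix $1/2<q_1<q_0<1$ with $\gamma:=\psi(q_0)/\sqrt{4/3}<1$. Let $k$ be the least integer that is at least $\alpha\log n$ and has the same parity as $n$, and put $M=(4/3)^k$. The absolute constant $\alpha$ is chosen so large that
$$\gamma^k\le n^{-4},\qquad(2q_1)^k\ge n,\qquad M\ge n^5. \tag{18}$$
In this section $n$ is always sufficiently large.

A *window* $D$ is a list of $3k$ distinct indices from $\{1,\dots,n\}$, divided into $k$ consecutive triples. For $x\in\{0,1\}^n$, let
$$Q_D(x)=\prod_{\text{triples }\{i,i',i''\}\text{ of }D}\tfrac23\,(x_i+x_{i'}+x_{i''}).$$
Given windows $D_1,\dots,D_N$, define the increasing set
$$\Gamma=\{x:\text{ for some }j,\ x\text{ has at least two ones in every triple of }D_j\}. \tag{19}$$
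We draw the windows independently and uniformly, and write $\mathbf P,\mathbf E$ for this auxiliary randomness. A suitable outcome will then be fixed.

We use two standard Chernoff bounds. If $\bar Z$ is the average of $N$ independent identically distributed variables with values in $[0,\tau]$ and mean $m$, then
$$\mathbf P(\bar Z\le m-t)\le e^{-Nt^2/(2\tau m)},\qquad t>0, \tag{20}$$
$$\mathbf P(\bar Z\ge(1+\lambda)m+\lambda)\le e^{-N\lambda^2/\tau},\qquad0<\lambda\le1. \tag{21}$$
The right side of (20) is read as $0$ if $m=0$. The second bound follows from $e^{\lambda z}\le1+\lambda(1+\lambda)z$ for $z\in[0,1]$.

**Lemma 8.** *Let $N\ge M/n$. With $\mathbf P$-probability tending to one, the following holds for every NUOD vector $\xi$ of bits, where $d_i=2E\xi_i-1$:*
$$P(\xi\in\Gamma)\le\frac{6k^2N}{nM}\quad\text{if all }d_i=0, \tag{22}$$
$$P(\xi\in\Gamma)\le\frac{12k^2e^{\sqrt k}N}{nM}\quad\text{if }\sum_{i=1}^nd_i^2\le1. \tag{23}$$

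*Proof.* Put $\tau=M/n^5$. For $x\in\{0,1\}^n$ with $s=\sum x_i$, let
$$m(s)=\mathbf E\min\{Q_D(x),\tau\},\qquad\ell(s)=1+k(2s/n-1).$$
By symmetry $m$ depends only on $s$, and it is nondecreasing. Expanding $Q_D$ into $3^k$ monomials gives
$$\mathbf EQ_D(x)=2^k\frac{s(s-1)\cdots(s-k+1)}{n(n-1)\cdots(n-k+1)}\ge\Big(\frac{2(s-k)^+}n\Big)^k. \tag{24}$$

A list of $3k$ independent uniform indices has no repetition with probability at least $1/2$, and on that event it is a uniform window. Hence, for $s\le q_0n$,
$$\mathbf E(Q_D(x)-\tau)^+\le\tau^{-1/2}\,\mathbf EQ_D(x)^{3/2}\le2\tau^{-1/2}\psi(q_0)^k=2n^{5/2}\gamma^k\le\frac1n. \tag{25}$$
Since $y^k\ge1+k(y-1)$ for $y\ge0$, (24) and (25) imply
$$m(s)\ge\ell(s)-\frac{2k^2+1}n \tag{26}$$
for $s\le q_0n$. For $s>q_0n$, they give
$$m(s)\ge m(\lfloor q_0n\rfloor)\ge(2q_1)^k-1/n\ge k+1\ge\ell(s).$$
So (26) holds for all $s$.

Apply (20) with $t=(m(s)+1)/n$. We have $t^2\ge4m(s)/n^2$ and $N/\tau\ge n^4$. Hence, with probability at least $1-2^ne^{-2n^2}$, every $x$ satisfies
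$$\frac1N\sum_{j=1}^N\min\{Q_{D_j}(x),\tau\}\ge\Big(1-\frac1n\Big)m(s)-\frac1n\ge\ell(s)-\frac{3k^2}n.$$
If $x\in\Gamma$, then $Q_{D_j}(x)\ge M$ for some $j$, and truncation removes at least $M/2$ from that term. We obtain the pointwise inequality
$$\frac M{2N}\,I(x\in\Gamma)\le\frac1N\sum_{j=1}^NQ_{D_j}(x)-\ell\Big(\sum_{i}x_i\Big)+\frac{3k^2}n,\qquad x\in\{0,1\}^n. \tag{27}$$

Each $Q_D$ is a nonnegative combination of products of distinct coordinates. For an NUOD vector $\xi$ we therefore have
$$EQ_{D_j}(\xi)\le Q_{D_j}(E\xi)\le e^{t_j},\qquad t_j:=\frac13\sum_{i\in D_j}d_i,$$
while $E\ell(\sum\xi_i)=1+(k/n)\sum d_i$. If all $d_i=0$, taking expectations in (27) proves (22).

For (23), let $r_i$ be the proportion of the windows that contain $i$. Since $N\ge n^4$, Hoeffding's inequality shows that $\max_i|r_i-3k/n|\le n^{-3/2}$ with probability at least $1-2ne^{-2n}$. On this event, if $\sum d_i^2\le1$, the Cauchy–Schwarz inequality gives $|t_j|\le\sqrt k$ and
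$$\frac1N\sum_jt_j=\frac13\sum_ir_id_i\le\frac kn\sum_id_i+\frac1n,\qquad\frac1N\sum_jt_j^2\le\frac k3\sum_ir_id_i^2\le\frac{2k^2}n.$$
Now use $e^t\le1+t+t^2e^{|t|}$. The expectation of the right side of (27) is at most $(3k^2+1+2k^2e^{\sqrt k})/n$, which proves (23). □

To *plant* a window $D$ means to put two ones and one zero in each of its triples, with the position of the zero chosen uniformly and independently for each triple. For $T\subset D$, the planted values satisfy
$$2^{|T|}P(\text{all ones on }T)\le(4/3)^{\min\{|T|,k\}},\qquad2^{|T|}P(\text{all zeros on }T)\le1. \tag{28}$$
Indeed, a triple that meets $T$ in one, two, or three points contributes $4/3$, $4/3$, or $0$ to the first quantity, and $2/3$, $0$, or $0$ to the second. For fair bits, (2) and (3) say exactly that these two quantities are at most $g$ for every index set $T$. We write $x_T=1$ if $x_i=1$ for all $i\in T$, and similarly $x_T=0$.

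**Theorem 9.** *For all large $n$ there are a WUOD vector $X$ of $n$ fair bits with coefficient $4$ and an increasing set $\Gamma\subset\{0,1\}^n$ such that*
$$P(X\in\Gamma)\ge\frac1n,\qquad P(\xi\in\Gamma)\le\frac{C\log^2n}{n^2} \tag{29}$$
*for every NUOD vector $\xi$ of fair bits. Thus the factor $n$ in Theorem 5 is optimal up to a factor $C\log^2n$.*

*Proof.* Take $N=\lceil M/n\rceil$ and $t=\lceil3\log n\rceil$. The probability that some two windows share at least $t$ indices is at most $N^2(9k^2/n)^t$. This tends to zero, since $N$ is bounded by a power of $n$. Fix windows with no such overlap for which (22) holds. This gives the second inequality in (29).

Let $\zeta$ be obtained by choosing one of the $N$ windows uniformly, planting it, and setting all other coordinates to zero. Then $\zeta\in\Gamma$, and
$$2^{|T|}P(\zeta_T=1)\le n\quad\text{for all }T.$$
For $|T|<t$ this follows from (28), as $(4/3)^{3\log n}\le n$. For $|T|\ge t$, at most one window contains $T$, so the left side is at most $M/N\le n$.

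With probability $1/n$ let $X=\zeta$. Otherwise let $X$ consist of independent bits with means
$$p_i=\frac{1/2-E\zeta_i/n}{1-1/n}\le\frac1{2(1-1/n)}.$$
The coordinates of $X$ are fair, $P(X\in\Gamma)\ge1/n$, and
$$2^{|T|}P(X_T=1)\le1+(1-1/n)^{1-n}\le1+e<4.\qquad\square$$

**Theorem 10.** *For all large $n$ there are a WOD vector $X$ of $n$ fair bits, with coefficient $g_n=1+O((\log n)^{-1/2})$, and a set $\Gamma_n^*\subset\{0,1\}^n$ such that*
$$P(X\in\Gamma_n^*)=1,\qquad P(\xi\in\Gamma_n^*)\le\frac{C\log^4n}{\sqrt n} \tag{30}$$
*for every NOD vector $\xi$ of fair bits. Moreover, $P(\xi\in\Gamma_n^*)\le n^{-1/3}$ for every NOD vector of bits with $\sum_i(2E\xi_i-1)^2\le1$.*

*Proof.* Take $N=\lceil M\sqrt n\log^2n\rceil$. Define $\zeta$ by choosing one of the windows uniformly and planting it. Fill the remaining $n'=n-3k$ coordinates, independently of the planting, with a uniformly random string that has exactly $n'/2$ ones. The number $n'$ is even by the choice of $k$.

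For $v$ specified coordinates of this balanced string,
$$2^vP(\text{all ones})=2^vP(\text{all zeros})=\prod_{i=0}^{v-1}\frac{(n'-2i)^+}{n'-i}\le e^{-v(v-1)/(2n)}. \tag{31}$$
By (28) and (31), $2^{|T|}P(\zeta_T=0)\le1$ for all $T$.

Next fix $T$ with $|T|=t\ge1$. Put $y=(t-3k-1)^+$ and $\rho_t=e^{-y^2/(2n)}$. We have $2^tP(\zeta_T=1)=N^{-1}\sum_jZ_j$, where $Z_j$ is the corresponding quantity when $D_j$ is the chosen window. Under $\mathbf P$ the $Z_j$ are independent and identically distributed. By (28) and (31),
$$0\le Z_j\le(4/3)^{\min\{|T\cap D_j|,k\}}\rho_t\le M\rho_t. \tag{32}$$
Any $v$ specified entries of a uniform window all lie in $T$ with probability at most $(t/n)^v$. Expanding $(1+1/3)^{|T\cap D_j|}$, we get
$$\mathbf EZ_j\le\Big(1+\frac t{3n}\Big)^{3k}\rho_t\le\exp\Big\{\frac{k(y+3k+1)}n-\frac{y^2}{2n}\Big\}\le e^{4k^2/n}. \tag{33}$$
Also $t\rho_t\le3k+1+\sqrt{n/e}\le\sqrt n$, so $N/(M\rho_t)\ge t\log^2n$.

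Set
$$\lambda=(2/\log n)^{1/2},\qquad g_n=(1+\lambda)e^{4k^2/n}+\lambda.$$
By (21), (32), and (33),
$$\mathbf P\big(2^tP(\zeta_T=1)>g_n\big)\le n^{-2t}.$$
The sum of these probabilities over all nonempty $T$ is at most $\sum_{t\ge1}n^{-t}$, which tends to zero. Hence we can fix windows for which (22) and (23) hold and $2^{|T|}P(\zeta_T=1)\le g_n$ for all $T$.

Let $X$ equal $\zeta$ or $1-\zeta$ according to an independent fair coin. Its coordinates are fair, and it is WOD with coefficient $g_n$. It always lies in
$$\Gamma_n^*=\{x:x\in\Gamma\text{ or }1-x\in\Gamma\}.$$
If $\xi$ is NOD, Lemma 8 applies to both $\xi$ and $1-\xi$. The two stated bounds follow, since $k=O(\log n)$ and $e^{\sqrt k}=n^{o(1)}$. □

Because $g_n\to1$, infinitely many of these vectors can be joined into one END sequence.

**Theorem 11.** *For every $K>1$ there is an END sequence of fair bits with constant $K$ whose law is singular to the law of every NOD sequence, whatever the marginals of the latter. Moreover, a single event has probability zero for this sequence and probability one for every NOD sequence of fair bits.*

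*Proof.* Choose $n_1<n_2<\cdots$ such that $\prod_mg_{n_m}\le K$ and $\sum_mn_m^{-1/3}<\infty$. Let $X$ be the concatenation of independent vectors from Theorem 10 with these lengths. Orthant probabilities factor over the blocks, so $X$ is END with constant $K$. Let $\Omega_0$ be the set of binary sequences whose $m$th block lies in $\Gamma^*_{n_m}$ for only finitely many $m$. Then $P(X\in\Omega_0)=0$.

Let $\xi$ be an NOD sequence. The map $x\mapsto(I(x_i>1/2))_i$ preserves NOD and fixes binary sequences, so we may assume that $\xi$ consists of bits. Put $d_i=2E\xi_i-1$.

If $\sum d_i^2<\infty$, the last assertion of Theorem 10 applies to all sufficiently late blocks. The Borel–Cantelli lemma gives $P(\xi\in\Omega_0)=1$. This proves singularity in this case, and also the second assertion of the theorem.

If $\sum d_i^2=\infty$, we may assume that $v_r=\sum_{i\le r}(d_i^+)^2\to\infty$, because $1-X$ has the same law as $X$. Put
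$$H_r(x)=v_r^{-1}\sum_{i\le r}d_i^+(2x_i-1).$$
Then $EH_r(X)=0$ and $EH_r(\xi)=1$. By (4) and Hoeffding's lemma,
$$P(H_r(X)\ge1/2)\le Ke^{-v_r/8},\qquad P(H_r(\xi)\le1/2)\le e^{-v_r/8}.$$
These bounds are summable along a subsequence, and the Borel–Cantelli lemma again separates the two laws. □

The change occurs exactly at $K=1$. Suppose that a sequence is END with constant $K'>K>1$. Mix its law, with weight $(K-1)/(K'-1)$, and the product of its marginals. The result is END with constant $K$. So, for given marginals, all constants $K>1$ lead to the same almost sure theorems. By Theorem 11, for fair bits the constant $K=1$ leads to strictly more.

## 4. Application to Nonparametric Regression Models Based on WD Errors

Consider model (1) with $f$ in an arbitrary class $\mathcal F$. Let $\mathcal M_n$ be any nonempty set of admissible $n$-tuples of error marginals, for example one defined by moment conditions. Let $\hat f_n$ be any estimator and $\Delta$ any loss such that $\Delta(\hat f_n,f)$ is a Borel function of the observations for each $f$. Define
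$$p_n(t,g)=\sup_{f\in\mathcal F}\ \sup_{\varepsilon}\ P\big(\Delta(\hat f_n,f)>t\big), \tag{34}$$
where $\varepsilon$ ranges over WOD vectors with coefficient $g$ and marginals in $\mathcal M_n$. Thus $p_n(t,1)$ is the worst error probability under NOD errors.

**Theorem 12.** *For all $t$ and all $g\ge1$,*
$$p_n(t,1)\le p_n(t,g)\le40\,n\,g\;p_n(t,1). \tag{35}$$
*The same inequalities hold for the infima over all estimators. In particular, for any sequences $t_n$ and $g(n)\ge1$, the following statements hold.*

(i) *Suppose that $f\in\mathcal F$ and that the $n$th row of errors is WOD with coefficient $g(n)$ and marginals in $\mathcal M_n$. If $\sum_nn\,g(n)\,p_n(t_n,1)<\infty$, then a.s. $\Delta(\hat f_n,f)\le t_n$ for all large $n$, whatever the joint law of the rows.*

(ii) *If $c_n>0$ and $\log(ng(n))=o(c_n)$, then $c_n^{-1}\log p_n(t_n,g(n))$ and $c_n^{-1}\log p_n(t_n,1)$ have the same upper and lower limits.*

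*Proof.* For fixed $f$, the event in (34) is a Borel event for the error vector. Corollary 6 gives the upper bound in (35), and the lower bound is an inclusion of classes. Both bounds survive taking infima over estimators. Statement (i) follows from the Borel–Cantelli lemma, and (ii) follows by taking logarithms. □

The regression theorems of [1] assume $\log g(n)=o(\log^{3/2}n)$. By (i), this condition turns any bound $p_n(t_n,1)\le\exp(-c\log^{3/2}n)$, $c>0$, into an almost sure rate under WOD errors. The estimator may be nonlinear, and its tuning parameters may depend on the data.

If the NOD error probability decreases only slowly, transference can fail for every procedure at once. In the next theorem the design points are distinct and $\theta=(f(x_{n1}),\dots,f(x_{nn}))$. The errors are only known to satisfy
$$E\varepsilon_{ni}=0,\qquad|\varepsilon_{ni}|\le1, \tag{36}$$
as in the Bernstein-type inequality of [1].

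**Theorem 13.** *There are sets $\Theta_n\subset\{-1,0,1\}^n\setminus\{0\}$ such that the problem of testing $\theta=0$ against $\theta\in\Theta_n$ has the following properties.*

(i) *Some sequence of tests has both error probabilities tending to zero, uniformly over $\Theta_n$ and over all NOD errors satisfying (36).*

(ii) *Fix $K>1$, and allow all WOD errors with coefficient $K$ satisfying (36). For all large $n$, the two maximal error probabilities of any test sum to at least one.*

*Proof.* Use the windows and the vector $X$ from Theorem 10. Let $\Theta_n$ consist of the vectors $\pm\theta$, where $\theta$ vanishes outside some window $D_j$ and equals $(1,1,-1)$, in some order, on each of its triples. We drop the index $n$ from $Y_{ni}$ and $\varepsilon_{ni}$.

We prove (ii) first. For large $n$, the vector $2X-1$ is an admissible error vector, so its law is a null law. By construction, $2X-1=\theta+\varepsilon$ with a random $\theta\in\Theta_n$. Given $\theta$, the vector $\varepsilon$ vanishes on the support of $\theta$ and is a uniform balanced string of signs elsewhere. It satisfies (36), and it is NOD by (31). Thus a null law is a mixture of alternative laws, which proves (ii).

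For (i), put $r=\sqrt{\log n}$ and
$$S_\theta=\sum_{i:\theta_i\ne0}(1-\theta_iY_i).$$
Reject the null hypothesis if $\max_i|Y_i|>1$ or $\min_{\theta\in\Theta_n}S_\theta\le r$.

Suppose that the true mean is $\theta\in\Theta_n$. On its support put $\eta_i=\theta_i\varepsilon_i$, and let $z=\sum_iP(\eta_i>0)$. Acceptance requires that all $\eta_i\le0$ and that $\sum\eta_i^->r$. One of the two sign classes of $\theta$ contributes at least $z/2$ to $z$. Applying (4) to that class bounds the probability of the first requirement by $e^{-z/2}$. By (36), $E\sum\eta_i^-=E\sum\eta_i^+\le z$, so the second requirement has probability at most $z/r$. The probability of acceptance is therefore at most
$$\sup_{z\ge0}\min\{e^{-z/2},z/r\}\longrightarrow0. \tag{37}$$

Suppose now that the true mean is zero, so that $Y=\varepsilon$ and $\max_i|Y_i|\le1$. With auxiliary independent uniform variables $V_i$, define
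$$\xi_i=I\big(2V_i\le1+(1-1/k)\varepsilon_i\big).$$
These are fair bits, and $\xi$ is NOD by Proposition 2.

If the test rejects, choose $\theta\in\Theta_n$ with $S_\theta\le r$, and put $y_i=(1-\theta_i\varepsilon_i)/2\in[0,1]$ on its support. Then $\sum y_i\le r/2$. By the weighted arithmetic–geometric mean inequality,
$$P(2\xi_i-1=\theta_i\mid\varepsilon)=(1-y_i)\Big(1-\frac1{2k}\Big)+\frac{y_i}{2k}\ge\Big(1-\frac1{2k}\Big)(2k)^{-y_i}.$$
If $2\xi-1$ agrees with $\theta$ on all $3k$ points of the support, then $\xi\in\Gamma_n^*$. Hence, on the rejection event,
$$P(\xi\in\Gamma_n^*\mid\varepsilon)\ge\tfrac18(2k)^{-r/2}.$$
By (30), the probability of rejection is at most
$$C(2k)^{r/2}\,\frac{\log^4n}{\sqrt n}=n^{-1/2+o(1)}\longrightarrow0. \tag{38}$$
Together with (37), this proves (i). □

In particular, on the class $\Theta_n\cup\{0\}$ and under (36), the functional $\max_i|f(x_{ni})|$ has a uniformly consistent estimator for NOD errors. It has none once a constant dominating coefficient larger than one is allowed.

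## References

[1] A. Shen, "Bernstein-type inequality for widely dependent sequence and its application to nonparametric regression models," *Abstract and Applied Analysis*, vol. 2013, Article ID 862602, 2013.

[2] A. A. Georgiev, "Consistent nonparametric multiple regression: the fixed design case," *Journal of Multivariate Analysis*, vol. 25, pp. 100–110, 1988.

[3] H. Y. Liang and B. Y. Jing, "Asymptotic properties for estimates of nonparametric regression models based on negatively associated sequences," *Journal of Multivariate Analysis*, vol. 95, pp. 227–245, 2005.

[4] W. Z. Yang, X. J. Wang, X. H. Wang, and S. H. Hu, "The consistency for estimator of nonparametric regression model based on NOD errors," *Journal of Inequalities and Applications*, vol. 2012, article 140, 2012.

[5] N. Ebrahimi and M. Ghosh, "Multivariate negative dependence," *Communications in Statistics–Theory and Methods*, vol. 10, pp. 307–337, 1981.

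[6] L. Liu, "Precise large deviations for dependent random variables with heavy tails," *Statistics & Probability Letters*, vol. 79, pp. 1290–1298, 2009.

[7] K. Wang, Y. Wang, and Q. Gao, "Uniform asymptotics for the finite-time ruin probability of a new dependent risk model with a constant interest rate," *Methodology and Computing in Applied Probability*, vol. 15, pp. 109–124, 2013.

[8] Y. Chen, A. Chen, and K. W. Ng, "The strong law of large numbers for extended negatively dependent random variables," *Journal of Applied Probability*, vol. 47, pp. 908–922, 2010.

[9] X. J. Wang, C. Xu, T.-C. Hu, A. Volodin, and S. H. Hu, "On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models," *TEST*, vol. 23, pp. 607–629, 2014.

[10] W. Chen, Y. Wang, and D. Cheng, "An inequality of widely dependent random variables and its applications," *Lithuanian Mathematical Journal*, vol. 56, pp. 16–31, 2016.

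[11] Q. He, "Consistency of the Priestley–Chao estimator in nonparametric regression model with widely orthant dependent errors," *Journal of Inequalities and Applications*, vol. 2019, article 64, 2019.

[12] X. Chen, X. Tao, and X. Wang, "Complete $f$-moment convergence for weighted sums of WOD arrays with statistical applications," *Kybernetika*, vol. 59, pp. 1–27, 2023.

[13] Y. Zhu, W. Wang, and K. Chen, "Strong laws for weighted sums of widely orthant dependent random variables and applications," *Open Mathematics*, doi:10.1515/math-2024-0027, 2024.

[14] M. D. McKay, R. J. Beckman, and W. J. Conover, "A comparison of three methods for selecting values of input variables in the analysis of output from a computer code," *Technometrics*, vol. 21, pp. 239–245, 1979.

[15] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *The Annals of Statistics*, vol. 11, pp. 286–295, 1983.

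[16] M. Gnewuch and N. Hebbinghaus, "Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples," *The Annals of Applied Probability*, vol. 31, pp. 1944–1965, 2021.

[17] J. Root and M. Kon, "The topology of negatively associated distributions," arXiv:2304.09737, 2023.

[18] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *Journal of Statistical Planning and Inference*, vol. 139, pp. 3921–3927, 2009.

[19] L. Lin, R. Wang, R. Zhang, and C. Zhao, "The checkerboard copula and dependence concepts," arXiv:2404.15023, 2024.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
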